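# A Short Proof of the Instability of Learning in Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

This paper gives an elementary proof of Crawford's theorem that his discrete-time learning process is locally unstable at the mixed-strategy solutions of almost all finite zero-sum two-person games. Near a solution with all probabilities positive, the vector of pure-strategy returns, measured from the value of the game, grows geometrically by the Pythagorean theorem, and instability follows unless the payoff matrix is constant. When negative adjusted probabilities are reset to zero, instability extends to every solution that is not pure, for all games outside an explicit set of measure zero.

## 1. INTRODUCTION

IT HAS LONG BEEN UNDERSTOOD that players can fail to learn an optimal mixed strategy even when each responds sensibly to experience. Robinson [**9**] showed that the long-run averages of fictitious play approach optimal play in a zero-sum game. Rapoport [**8**] found that a simple adjustment of the current strategies merely circles the solution. In 1974, Crawford [**5**] studied players who move probability toward pure strategies with above-average returns and then rescale to restore a total of one. He concluded that this process is locally unstable for almost all zero-sum games with mixed-strategy solutions.

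Crawford's proof, the simplest I know of, computes the Jacobian of the process and observes that its trace equals its dimension. Either some characteristic root lies outside the unit circle or all the roots equal one. The observation is brief, but a complete proof needs more. The first case requires the theorem on instability by linearization. The second requires a separate argument, because an unstable linearization with unit roots can belong to a stable system.¹ Finally, two exceptional sets of games must be shown to have measure zero, which [**5**] asserts without proof.

The proof given here follows the *returns* to the pure strategies instead of their probabilities. In these variables the rescaling has no first-order effect, and each step is, to first order, perpendicular to the current position. A single inequality then gives instability for the nonlinear process. There is no Jacobian to compute, no characteristic root or division into cases, and no appeal to a stability theorem.

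The ingredients have precedents. Brown and von Neumann [**3**] used skew-symmetry and a sum of squared positive returns to analyze a differential equation for solving games. Balduzzi et al. [**2**, Theorem 3] show that the length of the vector of payoff gradients is conserved by continuous gradient adjustment in a class that includes unconstrained bilinear zero-sum games. That simultaneous discrete gradient steps spiral outward in such games is folklore; see Gidel et al. [**7**, Proposition 1]. Bailey and Piliouras [**1**] prove divergence from interior solutions for multiplicative weights and related rules. These results concern other processes. My contribution is to show that passing to returns reduces Crawford's nonlinear, rescaled process to the same elementary geometry.²

Section 2 treats solutions with all probabilities positive, where the only exceptions are constant payoff matrices. Section 3 treats solutions with zero probabilities and proves the measure-zero statement. Section 4 comments on the scope of the argument.

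¹ The time-one map of $\dot u=v,\ \dot v=-u^3$ preserves $u^4+2v^2$, so the origin is stable. Its Jacobian there is $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$, whose powers are unbounded.

² The instability problem was pursued further by Crawford [**6**], Stahl [**10**], and Conlisk [**4**]. I have not been able to consult those three papers, so my comparison of proofs is with [**5**].

## 2. THE GROWTH OF RETURNS

Let $A$ be the matrix of payments from the column player to the row player, and let $w=(x,y)$ be the column vector of their mixed strategies. The expected payment is $H=x^\top Ay$, and the excess returns to row $i$ and column $j$ are

$$\psi_i=(Ay)_i-H,\qquad \phi_j=H-(A^\top x)_j .$$

Crawford's process takes $w$ to $w^+=(x^+,y^+)$ by an adjustment followed by a rescaling:

$$\hat x_i=x_i+F(\psi_i),\qquad \hat y_j=y_j+G(\phi_j), \tag{2.1}$$

$$x^+=\hat x\Big/\sum_i\hat x_i,\qquad y^+=\hat y\Big/\sum_j\hat y_j. \tag{2.2}$$

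Throughout, as in [**5**], $F$ and $G$ are differentiable, with positive derivatives and $F(0)=G(0)=0$. The process is *locally unstable* at a solution $w^*$ if there is a neighborhood of $w^*$ that is left by paths starting arbitrarily close to $w^*$.

Suppose that $A$ is not constant and that $w^*=(x^*,y^*)$ is a solution with all probabilities positive. Subtracting a constant from every payoff changes neither the solutions nor the process, so we may take the value of the game to be zero. Every pure strategy earns the value at $w^*$, so $Ay^*=0$ and $A^\top x^*=0$. Define

$$K=\begin{bmatrix}0&A\\-A^\top&0\end{bmatrix},\qquad r=Kw=\begin{bmatrix}Ay\\-A^\top x\end{bmatrix},\qquad D=\begin{bmatrix}F'(0)I&0\\0&G'(0)I\end{bmatrix}.$$

The matrix $K$ is nonzero and skew-symmetric. The vector $r$ lists the returns to all the pure strategies, and it tends to zero as $w\to w^*$. Measure lengths and angles by the inner product $p^\top Dq$, so that $\|r\|^2=r^\top Dr$. Write $o(r)$ for any quantity of size at most $\varepsilon(w)\|r\|$, where $\varepsilon(w)\to0$ as $w\to w^*$.

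Consider first how $r$ changes in one period. Since $H=(x-x^*)^\top Ay=o(r)$, we have $(\psi,\phi)=r+o(r)$. Hence (2.1) reads $\hat w=w+Dr+o(r)$, and so $K\hat w=r+KDr+o(r)$. The rescaling (2.2) divides each of the two blocks of $K\hat w$ by a number that tends to one, which changes $K\hat w$ only by $o(r)$. Therefore $r^+=Kw^+$ satisfies

$$r^+=r+KDr+o(r). \tag{2.3}$$

Now let $r=Ku$ be any nonzero vector in the range of $K$. Skew-symmetry gives

$$(Dr)^\top KDr=0\qquad\text{and}\qquad u^\top KDr=-\|r\|^2. \tag{2.4}$$

The first equation says that the step $KDr$ is perpendicular to $r$, and the second shows that the step is not zero. Thus $\|KDr\|$ has a positive minimum $c$ on the unit sphere of the range of $K$. By the Pythagorean theorem, throughout that range,

$$\|r+KDr\|^2=\|r\|^2+\|KDr\|^2\ge(1+c^2)\|r\|^2. \tag{2.5}$$

Fix $\rho$ with $1<\rho<\sqrt{1+c^2}$. By (2.3) and (2.5), there is a neighborhood $U$ of $w^*$ on which $\hat w$ is positive and

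$$\|r^+\|\ge\rho\|r\|. \tag{2.6}$$

Returns are bounded, so no path that starts with $r\ne0$ can stay in $U$. Such starting points exist arbitrarily close to $w^*$: moving $y^*$ a fraction $\delta$ of the way toward a nonzero column of $A$ makes $Ay$ equal to $\delta$ times that column. Moreover, any point with $r=0$ is a solution. This proves the following result.

**THEOREM 2.1:** *If the entries of $A$ are not all equal, the process (2.1)–(2.2) is locally unstable at every solution $w^*$ whose probabilities are all positive. Indeed, $w^*$ has a neighborhood $U$ such that every path starting in $U$ at a point that is not a solution leaves $U$.*

The exception cannot be removed, since in a constant game the players never move.

## 3. EXTENSION TO SOLUTIONS WITH ZERO PROBABILITIES

At the boundary, (2.1) can produce negative numbers. Crawford handles this verbally: an unused strategy with a below-average return remains unused and drops out of the system. To make this explicit, let any negative $\hat x_i$ or $\hat y_j$ be replaced by zero before (2.2) is applied.³

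The exceptional games can be identified by a standard nondegeneracy count (compare von Stengel [**11**]). Call $A$ *regular* if, for every $k\ge1$ and every $(k+1)\times k$ submatrix $B$ of $A$ or of $A^\top$,

$$\det[\,B\ \ \mathbf 1\,]\ne0, \tag{3.1}$$

where $\mathbf 1$ is a column of ones. Each of these finitely many determinants is a polynomial in the payoffs. None vanishes identically, as one sees by taking $B$ to be an identity matrix above a row of zeros. The irregular matrices therefore have Lebesgue measure zero.

In a regular game, a mixed strategy with $k$ positive probabilities has at most $k$ pure best replies. Otherwise its positive part $p$ would satisfy $Bp=\lambda\mathbf 1$ for some such $B$ and some number $\lambda$, and $(p,-\lambda)$ would be a nonzero null vector of $[\,B\ \ \mathbf 1\,]$.

Let $w^*$ be a solution of a regular game in which at least one player mixes. Let $R$ and $C$ be the sets of rows and columns used at $w^*$, and let $R'\supseteq R$ and $C'\supseteq C$ be the sets of best replies there. Then

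$$|R|\le|R'|\le|C|\le|C'|\le|R|. \tag{3.2}$$

Hence $R'=R$, $C'=C$, and $|R|=|C|\ge2$. Every unused strategy thus has a negative excess return at $w^*$, and by continuity throughout a neighborhood $V$ of $w^*$.

A path that starts with probability only on $R$ and $C$ keeps all other probabilities at zero while it is in $V$. Up to and including its first step out of $V$, it is therefore a path of the process for the $R\times C$ submatrix. That submatrix is not constant, by (3.1) with $k=1$, and $w^*$ restricts to a solution of it with all probabilities positive. Apply Theorem 2.1 to the submatrix, shrinking $U$ to lie within $V$. We obtain paths of the full process that start arbitrarily close to $w^*$ and leave a fixed neighborhood of it. This yields Crawford's general theorem.

**THEOREM 3.1:** *For every regular payoff matrix, and hence for all payoff matrices of any given size outside a set of measure zero, the process (2.1)–(2.2), with negative adjusted probabilities reset to zero, is locally unstable at every solution in which at least one player mixes.*

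³ The denominators in (2.2) are then positive, since each player uses some strategy whose excess return is nonnegative. The proof applies equally to any boundary rule that leaves positive entries of $\hat w$ alone and sets to zero the entries of unused strategies with negative excess returns.

## 4. CONCLUSIONS

The instability of Crawford's process comes from the fact that a nonzero step at right angles to a vector lengthens it. The exceptional set in Theorem 3.1 is the same for all admissible $F$ and $G$. Two further points follow from the proof.

(i) Each pure strategy may have its own adjustment function satisfying the same assumptions, as [**5**, footnote 9] allows. One simply puts the individual slopes at zero on the diagonal of $D$.

(ii) Crawford left open whether the Jacobian at a solution with all probabilities positive can be the identity in a nonconstant game. It cannot. At the starting points constructed in Section 2, $\|r\|$ is a positive constant times $\delta$. An identity Jacobian would give $r^+-r=o(\delta)$, contradicting (2.6).

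The argument is local and concerns the deterministic difference equations of Crawford's theorems. It does not address the continuous-time and residual-probability variants that he mentions in passing. It also uses the zero-sum assumption, through the skew-symmetry of $K$, whereas the trace calculation applies to non-zero-sum games as well.
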